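\documentclass[notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\coh}{coh}
\newcommand{\id}{\openone}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle #1|}
\newcommand{\hard}{\Omega\!\left(\frac{1}{\lambda\log^4(1/\lambda)}\right)}

\begin{document}
\title{When quantum information bottleneck objectives can be estimated\\ without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the compression term of the quantum information bottleneck can be estimated without a lower bound $\lambda$ on the nonzero eigenvalues of the data. We fix the bottleneck dimension $k$ and allow queries to a unitary that prepares the canonical purification of the data. Every objective that is uniformly continuous, and invariant under adding noise and applying isometries on the discarded register, has a sharp threshold in the additive error. Above the threshold a constant number of queries suffices, and below it $\Omega(1/(\lambda\log^4(1/\lambda)))$ queries are necessary. The threshold is half the largest difference in the objective between two inputs with the same reflected density matrix. For the mutual information, with $k$ a power of two, it is within one nat of $\log k-\frac12\log\log k$, while error $\log k$ needs no queries at all. For a one-qubit bottleneck with a well-conditioned output, exactly one $\alpha$--$z$ R\'enyi information with $z\ge1/2$ and $z>\alpha-1$ can be estimated to every constant error at a cost independent of $\lambda$. It is the sandwiched information of order two, and its gradient needs no gap either. In the same setting, the values and gradients of the mutual information and of the measured R\'enyi information of order two have query complexity $\widetilde\Theta(1/\lambda)$ at small constant error.
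\end{abstract}
\maketitle

\section{Introduction}

A quantum neural network that compresses its input should keep what is relevant to a label and forget the rest. The information bottleneck~\cite{tishby} turns this requirement into an objective function, and its quantum version (QIB)~\cite{salek,dhw} applies when the data and the labels are quantum states. The objective has two terms. The relevance term involves only the output and the label, which are usually small systems. The compression term measures the correlation between the output and a reference that purifies the entire input, and it is this term that is difficult to evaluate.

\c{C}atl\i{} and Wiebe~\cite{cw} gave quantum algorithms for the QIB objective and its gradient. They assume that the nonzero eigenvalues of the relevant density operators are at least $\lambda$, and their stated costs grow as $1/\lambda^2$. This assumption limits the rank of the data to $1/\lambda$, so it excludes efficient training on data with extensive entropy. They also considered two R\'enyi substitutes for the objective and obtained worse bounds for both: one depends on the dimension, and the other is exponential in $1/\lambda$. They asked whether their algorithms are optimal and whether the substitutes can be handled efficiently. We ask whether \emph{any} reasonable compression term can dispense with the gap.

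Entropy estimation has since become well understood. The entropy of a $d$-dimensional state can be estimated to constant error with $\widetilde O(d)$ queries to a purification~\cite{gl,huang}. Fanizza, O'Donnell and Wadhwa~\cite{fow} and Wang~\cite{wang} proved that nearly $d^2$ copies are necessary, and sample-to-query lifting~\cite{twz} then gives $\Omega(d/\log^2d)$ queries~\cite{wang}. These results do not settle our question, for two reasons. First, a bottleneck is small, and its compression term is a bounded quantity that is not a function of the spectrum of the data. Second, lifting lets an adversary choose the purification, whereas Ref.~\cite{cw} supplies a special one in which the reference mirrors the eigenbasis of the data.

We show that this special oracle does help, and we determine exactly how much it reveals at a cost independent of $\lambda$. Applying the channel to the data and its complex conjugate to the reference produces a small state, the reflected density matrix of Dutta and Faulkner~\cite{df}. Our main result, Theorem~\ref{thm:threshold}, says that for a bottleneck of fixed dimension and an objective obeying two regularity conditions, this state is all that an algorithm can use. Any error that it permits is attainable with a constant number of queries. Any smaller error costs $\widetilde\Omega(1/\lambda)$ queries, which for the hard inputs is exponential in the number of data qubits.

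For the QIB objective itself the conclusion is negative. With a bottleneck of dimension $k=2^q$, the best error attainable without a gap is $\log k-\frac12\log\log k$ to within one nat, which barely improves on a blind guess. The conclusion is also negative for the measured R\'enyi information of order two, and for all but one member of a family of $\alpha$--$z$ informations that contains the Petz orders in $(0,2)$ and the sandwiched orders in $[1/2,\infty)$. The exception is the sandwiched information of order two, which is an upper bound on the compression term. If the output state is well conditioned, then its value and gradient can be estimated with $O(1/\epsilon)$ queries for data of any rank. This advantage disappears if the oracle prepares an arbitrary purification.

Our hard instances use moment matching, as in classical entropy estimation~\cite{wy}, together with Haar-random directions, as in Wang's framework~\cite{wang}, which is the closest earlier lower bound. We must match matrix-valued moments, and we must do so for a prescribed pure state. The tool that allows this is a second-moment bound for Gaussian mixtures of coherent states. That correlations can be hidden from observers with few copies is familiar from pseudoentanglement~\cite{pseudo}. On the positive side, purifications are known to help for low-rank data~\cite{lgdc}, and Burri~\cite{burri} expressed Petz informations of order $1/2$ through the reflected density matrix. Our formula for the sandwiched information is a dual form, in the sense of Ref.~\cite{tbh}, of such an identity. The main contribution here is the converse.

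The paper is organized as follows. Section~\ref{sec:model} defines the model and Section~\ref{sec:hard} constructs the hard instances. Section~\ref{sec:threshold} proves the threshold theorem and applies it to the QIB objective. Section~\ref{sec:renyi} treats the R\'enyi objectives and the gradients, and Section~\ref{sec:conc} concludes. Three technical lemmas are proven in the appendices.

\section{Information Bottlenecks and Canonical Purifications}\label{sec:model}

Let $X$ be the data register, $Y$ the label and $R$ a reference that purifies $\rho_X$. A known channel $\Phi(\cdot)=\Tr_E(W\cdot W^\dagger)$ applies an isometry $W:X\to BE$, keeps the bottleneck $B$ of dimension $k\ge2$, and discards $E$. The registers $B$ and $E$ are called $\widetilde X$ and $X_0$ in Ref.~\cite{cw}. The QIB objective is
\begin{equation}
\mathcal L[\Phi]=\beta I(R;B)-(1-\beta)I(B;Y).
\end{equation}
If $Y$ has fixed dimension then $I(B;Y)$ can be found by tomography. If $Y$ is independent of $X$ then $\mathcal L=\beta I(R;B)$, so lower bounds for the compression term apply to $\mathcal L$ for every fixed $\beta>0$. We therefore study the compression term. Logarithms are natural, $\|\cdot\|_p$ is the Schatten norm, and powers of a positive operator are taken on its support.

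\subsection{The access model}

For a matrix $A$ let $\kket A=\sum_{x,y}A_{xy}\ket x_X\ket y_R$. The canonical purification of $\rho_X=\sum_i\lambda_i\ket{e_i}\bra{e_i}$ is $\kket{\sqrt{\rho_X}}=\sum_i\sqrt{\lambda_i}\ket{e_i}\ket{\bar e_i}$.

\begin{definition}[Canonical oracle]
A canonical oracle for $\rho_X$ is a unitary $O$ on $\C\ket\bot\oplus(X\otimes R)$ such that $O\ket\bot=\kket{\sqrt{\rho_X}}$. A query is a possibly controlled use of $O$ or $O^\dagger$. An estimation algorithm must succeed with probability at least $2/3$ for every such $O$.
\end{definition}

Ref.~\cite{cw} writes the prepared state without the conjugate, in which case it depends on the phases of the eigenvectors. The conjugate removes this ambiguity. The two conventions agree for real data with real eigenvectors, and our lower bounds for specific objectives in this model hold for real data as well.

Put $\rho=W\rho_XW^\dagger$. Then $\kket{\sqrt\rho}=(W\otimes\bar W)\kket{\sqrt{\rho_X}}$ costs one query, and we may identify $R$ with a copy $B'E'$ of $BE$. We call any state $\rho$ on $\C^k\otimes\C^r$, with $r$ arbitrary, an \emph{instance}. We write $\tau=\Tr_E\rho$ for the output state and $\rho_{BR}$, $\rho_R$ for the marginals of $\kket{\sqrt\rho}$. An instance has \emph{gap} $\lambda$ if the nonzero eigenvalues of $\rho$, $\rho_{BR}$ and $\tau\otimes\rho_R$ are all at least $\lambda$.

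\subsection{Objective functions}

\begin{definition}[Reflected state]
The reflected state of an instance $\rho$ is the $k^2\times k^2$ density matrix
$$\omega(\rho)=\Tr_{EE'}\kket{\sqrt\rho}\bbra{\sqrt\rho}.$$
\end{definition}

Let $\{P_j\}$ be an orthonormal basis of the Hermitian $k\times k$ matrices and write $\sqrt\rho=\sum_jP_j\otimes A_j$. In the basis $\kket{P_j}$ the reflected state is the Gram matrix
\begin{equation}\label{eq:gram}
\omega(\rho)_{jl}=\Tr(A_jA_l).
\end{equation}

\begin{definition}[Regular objective]
A dilation of $\rho$ is a state $(\id\otimes V)(\rho\otimes\id_m/m)(\id\otimes V)^\dagger$, where $m\ge1$ and $V$ is an isometry defined on $E\otimes\C^m$. A real function $F$ of instances is regular if it is unchanged by dilations and is uniformly continuous in trace norm, with a modulus of continuity independent of $\dim E$.
\end{definition}

The compression term $I(R;B)=S(B)_\rho+S(B|E)_\rho$ is regular by the continuity of the conditional entropy~\cite{winter}. We also consider its R\'enyi substitutes. For states $\chi$ and $\sigma$, with $\chi$ supported within the support of $\sigma$, let
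\begin{equation}
Q_{\alpha,z}(\chi\|\sigma)=\big\|\chi^{\frac{\alpha}{2z}}\sigma^{\frac{1-\alpha}{2z}}\big\|_{2z}^{2z},\qquad
Q_{\mathbb M}(\chi\|\sigma)=\sum_{i,j}\frac{2|\chi_{ij}|^2}{\sigma_i+\sigma_j},
\end{equation}
where the sum runs over an eigenbasis of the support of $\sigma$. These define the $\alpha$--$z$ divergences~\cite{ad} and the measured divergence of order two~\cite{scalet}. Unless other arguments are shown, we evaluate them at $(\rho_{BR}\|\tau\otimes\rho_R)$ and set
\begin{equation}
I_{\alpha,z}=\frac{\log Q_{\alpha,z}}{\alpha-1},\qquad I_{\mathbb M}=\log Q_{\mathbb M}.
\end{equation}
We call $(\alpha,z)$ \emph{admissible} if $\alpha>0$, $\alpha\ne1$, $z\ge1/2$ and $z>\alpha-1$. The Petz divergences have $z=1$ and the sandwiched divergences have $z=\alpha$. The latter are nondecreasing in $\alpha$~\cite{sandwich}, so $I(R;B)\le I_{2,2}$. A dilation tensors both arguments with $\id_m/m$ and applies a common isometry, so it changes none of these quantities.

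Finally, a \emph{flagged mixture} $\bigoplus_jw_j\rho_j$ places instances in orthogonal subspaces of $E$ with probabilities $w_j$. Its reflected state is $\sum_jw_j\omega(\rho_j)$. Its marginals $\rho_{BR}$ and $\rho_R$ are block diagonal. Hence, if all the $\rho_j$ have the same output state, then $I(R;B)$, $Q_{\alpha,z}$ and $Q_{\mathbb M}$ are also the averages of their values on the $\rho_j$.

\section{Instances That a Canonical Oracle Cannot Distinguish}\label{sec:hard}

The aim of this section is to turn any two instances with the same reflected state into two ensembles that are hard to tell apart. We need three lemmas. The first replaces the oracle by a single bosonic state. For $x$ in a Hilbert space $\mathcal H$, define the coherent state
\begin{equation}
\ket{\coh(x)}=e^{-\|x\|^2/2}\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{j!}}.
\end{equation}
For a unit vector $\psi\in\mathcal H$, let $O_\psi$ exchange $\ket\bot$ with $\psi$ and fix their orthogonal complement. The following is a version of the standard simulation of such an oracle from copies~\cite{aru,jls,twz}, and it is proven in Appendix~\ref{app:sim}.

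\begin{lemma}\label{lem:sim}
For every $T$-query algorithm there is a two-outcome measurement with the following property. For every unit vector $\psi$ and every $\Lambda>0$, its acceptance probability on $\ket{\coh(\Lambda\psi)}$ is within $2T/\Lambda$ of that of the algorithm with oracle $O_\psi$.
\end{lemma}

The second lemma says that Gaussian noise in the amplitude of a coherent state suppresses the high moments of a random displacement. It is a quantum analogue of the second-moment calculation for Gaussian mixtures~\cite{ingster}, and it is proven in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
Let $G$ be a standard Gaussian vector in $\mathbb R^n\subset\C^n$, let $u_0\in\mathbb R^n$ and let $\gamma>0$. Let $\Theta(u)$ be the average over $G$ of the projector onto $\ket{\coh(\gamma(G+u_0+u))}$. For every finite signed measure $\zeta$ of compact support in $\mathbb R^n$,
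$$\left\|\int\Theta(u)\,d\zeta(u)\right\|_1^2\le\sum_{j\ge0}\frac{(2\gamma)^j}{j!}\left\|\int u^{\otimes j}\,d\zeta(u)\right\|^2 .$$
\end{lemma}

The third lemma will let us cancel many moments above the second by changing only a small part of a state.

\begin{lemma}\label{lem:scales}
Let $K\ge1$ be an integer, $\delta\in(0,1)$ and $L=2K^2/\delta$. There is a signed measure $w$ on $[1,L]$ with $|w|([1,L])\le\delta$ and $\int t^j\,dw=1$ for $j=1,\dots,K$.
\end{lemma}
\begin{proof}
Let $h$ be a real polynomial of degree at most $K$ with $h(0)=0$. Markov's inequality for derivatives gives $\max_{[0,L]}|h'|\le\delta\max_{[0,L]}|h|$, and so $\max_{[0,1]}|h|\le\delta\max_{[0,L]}|h|$. As $\delta<1$, the last maximum is attained on $[1,L]$. The functional $h\mapsto h(1)$ thus has norm at most $\delta$ on this subspace of $C[1,L]$. The Hahn--Banach and Riesz theorems provide $w$.
\end{proof}

With these lemmas in place we can construct the hard instances.

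\begin{theorem}\label{thm:hard}
Let $\rho_0,\rho_1$ be instances with $\omega(\rho_0)=\omega(\rho_1)$ and let $\eta\in(0,1)$. There is $c>0$ such that, for all sufficiently large $d$, there are random states $\varrho_0,\varrho_1$ on $\C^k\otimes\C^d$ with the following properties.
\begin{enumerate}
\item[(i)] $\varrho_b\ge(c/d)\id$.
\item[(ii)] $\varrho_b$ is within $\eta$ in trace norm of a dilation of $\rho_b$.
\item[(iii)] For any algorithm that makes at most $cd/\log^4d$ queries to $O_\psi$, where $\psi=\kket{\sqrt{\varrho_b}}$, the acceptance probabilities for $b=0$ and $b=1$ differ by at most $1/10$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Pad $E$ so that both instances act on $\C^k\otimes\C^r$, and put $A_b=\sqrt{\rho_b}$. Set
\begin{equation}
\delta=\Big(\frac{\eta}{12}\Big)^2,\quad m=\Big\lfloor\frac{\delta^2d}{64kr^2}\Big\rfloor,\quad a=\delta\sqrt{\frac m{kd}},\quad s=\frac a{6\sqrt{kd}},\quad K=\lceil2\log_2d\rceil .
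\end{equation}
Take $L$ and $w$ from Lemma~\ref{lem:scales}, and let $w=w_+-w_-$ be the Jordan decomposition. Let $\mathbf e$ be the unit point mass at $t=1$ and let $Z=1+\int t^{-2}d|w|$. Define a probability distribution $\pi_b$ on pairs $(t,b')\in[1,L]\times\{0,1\}$ to be $(\mathbf e+t^{-2}w_-)/Z$ on $b'=b$ and $t^{-2}w_+/Z$ on $b'=1-b$. Then $\pi_0-\pi_1$ equals $\nu$ on $b'=0$ and $-\nu$ on $b'=1$, where
\begin{equation}\label{eq:nu}
\nu=\frac{\mathbf e-t^{-2}w}{Z},\qquad|\nu|([1,L])\le1,\qquad\Big|\int t^2d\nu\Big|\le2,\qquad\int t^jd\nu=0\quad(3\le j\le K+2).
\end{equation}

Independently for $i=1,\dots,m$, draw $(t_i,b_i)$ from $\pi_b$ and a Haar-random isometry $V_i:\C^r\to\C^d$. Suppressing the identity on $B$, define the blocks $\Xi_i=t_iV_iA_{b_i}V_i^\dagger$. Regard the Hermitian operators on $\C^k\otimes\C^d$ as a real Euclidean space with the Hilbert--Schmidt inner product. Let $G$ be a standard Gaussian vector in this space, and note that $\Xi\mapsto\Xi^\circ=\Xi-(\Tr_E\Xi)\otimes\id/d$ is an orthogonal projection on it. Put
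\begin{equation}
M=\sum_{i=1}^m\Xi_i^\circ+sG+a\id,\qquad\varrho_b=\frac{M^2}{\|M\|_2^2}.
\end{equation}

We condition $\varrho_b$ on three events, each of which has probability $1-o(1)$ as $d\to\infty$.
\begin{enumerate}
\item[(E1)] The sum of $t_i^2$ over the indices with $(t_i,b_i)\ne(1,b)$ is at most $2\delta m$. Each index contributes at most $\delta$ in expectation and at most $L^2=O(\log^4d)$ always, so Hoeffding's inequality applies.
\item[(E2)] The singular values of the $d\times mr$ matrix $\mathcal V=(V_1\cdots V_m)$ lie in $[1-\delta,1+\delta]$. To see this, write $V_i=\Gamma_i(\Gamma_i^\dagger\Gamma_i)^{-1/2}$, where $\Gamma=(\Gamma_1\cdots\Gamma_m)$ has independent complex Gaussian entries of variance $1/d$. Since $\sqrt{mr/d}\le\delta/8$, the singular values of $\Gamma$ lie in $[1-\delta/3,1+\delta/3]$ with probability $1-o(1)$~\cite{bs}. The same then holds for every $\Gamma_i$, which gives the claim.
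\item[(E3)] $\|G\|_\infty\le3\sqrt{kd}$. This is the usual norm bound for the Gaussian unitary ensemble~\cite{bs}.
\end{enumerate}

\emph{Proof of (i) and (ii).} By (E1) we have $\sum_it_i\le2m$. Since $0\le A_{b_i}\le\id$, the positive operator $\sum_i(\Xi_i-\Xi_i^\circ)$ has norm at most $2mr/d\le a/4$. By (E3), $\|sG\|_\infty\le a/2$. Therefore
\begin{equation}\label{eq:sandwich}
\frac a4\id\le M-\sum_i\Xi_i\le\frac{3a}2\id .
\end{equation}
In particular $M\ge(a/4)\id$, and so $\sqrt{\varrho_b}=M/\|M\|_2$.

Next, $\sum_i\Xi_i=\mathcal VD\mathcal V^\dagger$ with $D=\bigoplus_it_iA_{b_i}$. Positivity gives $\|t_iA_{b_i}-A_b\|_2^2\le t_i^2+1\le2t_i^2$, so (E1) implies $\|D-A_b\otimes\id_m\|_2\le2\sqrt{\delta m}$. Let $\mathcal W$ be the isometry in the polar decomposition of $\mathcal V$, so that $\|\mathcal V-\mathcal W\|_\infty\le\delta$ by (E2). With $M_*=\mathcal W(A_b\otimes\id_m)\mathcal W^\dagger$ we obtain
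\begin{equation}
\|M-M_*\|_2\le\Big(\tfrac32\delta+2(1+\delta)^2\sqrt\delta+\delta(2+\delta)\Big)\sqrt m\le3\sqrt{\delta m}=\frac\eta4\sqrt m .
\end{equation}
As $\|M_*\|_2=\sqrt m$, it follows that $\frac34\sqrt m\le\|M\|_2\le\frac54\sqrt m$ and $\|\sqrt{\varrho_b}-M_*/\sqrt m\|_2\le\eta/2$. H\"older's inequality gives $\|\varrho_b-M_*^2/m\|_1\le\eta$, and $M_*^2/m$ is a dilation of $\rho_b$. This proves (ii). The smallest eigenvalue of $\varrho_b$ is at least $(a/4)^2/(2m)=\delta^2/(32kd)$, which proves (i).

\emph{Proof of (iii).} There is a constant $C$, depending on $k,r,\delta$, with $s^{-2}\le Cd$. Set
\begin{equation}
\gamma=\frac1{8kr^2CL^2}=\Theta(1/\log^4d).
\end{equation}
Let $\Sigma_b$ be the average of the projector onto $\ket{\coh(\gamma\kket M/s)}$, taken without conditioning. We show that $\|\Sigma_0-\Sigma_1\|_1=o(1)$ by changing the law of the pairs $(t_i,b_i)$ from $\pi_0$ to $\pi_1$ one index at a time. Once the other blocks are fixed, $M/s=G+u_0+u$ with $u_0$ fixed and $u=\Xi_i^\circ/s$. Lemma~\ref{lem:smooth} therefore bounds each step, with $\zeta$ the difference between the two laws of $u$. Its moments are
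\begin{equation}
\int u^{\otimes j}d\zeta=s^{-j}\Big(\int t^jd\nu\Big)\big(\mathsf T_0^{(j)}-\mathsf T_1^{(j)}\big),\qquad\mathsf T_b^{(j)}=\E_V\big((VA_bV^\dagger)^\circ\big)^{\otimes j}.
\end{equation}
This vanishes for $j=0$. It vanishes for $j=1$ because $\mathsf T_b^{(1)}=0$, and for $3\le j\le K+2$ by~\eqref{eq:nu}.

The case $j=2$ is the only one that uses the reflected state. Write $A_b=\sum_lP_l\otimes A_{b,l}$ and let $v_b$ be the vector with entries $\Tr A_{b,l}$, so that $\|v_b\|^2=\|\Tr_EA_b\|_2^2\le r$. Unitary conjugation acts irreducibly on the traceless $d\times d$ matrices. Schur orthogonality and~\eqref{eq:gram} thus give
\begin{equation}
\mathsf T_b^{(2)}=\Big(\omega(\rho_b)-\frac{v_bv_b^{T}}d\Big)\otimes\frac{\Pi}{d^2-1},
\end{equation}
where we view a tensor of order two as a matrix and $\Pi$ is the projector of rank $d^2-1$ onto the traceless Hermitian matrices. The reflected states cancel in the difference, so $\|\mathsf T_0^{(2)}-\mathsf T_1^{(2)}\|\le3r/d^2$. The term $j=2$ in Lemma~\ref{lem:smooth} is consequently at most $2\gamma^2(6rC/d)^2$.

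For $j\ge K+3$, let $V'$ be an independent copy of $V$. Removing the projection $\circ$ can only increase the norm, and $0\le VA_bV^\dagger\le\id\otimes VV^\dagger$. Hence
\begin{equation}
\|\mathsf T_b^{(j)}\|^2\le\E\big(\Tr VA_bV^\dagger V'A_bV'^\dagger\big)^j\le k^j\,\E\|V^\dagger V'\|_2^{2j}\le j!\Big(\frac{kr^2}d\Big)^j .
\end{equation}
The last step applies Minkowski's inequality to the squared moduli of the $r^2$ entries of $V^\dagger V'$, each of which has $j$th moment $\binom{d+j-1}{j}^{-1}\le j!/d^j$. The $j$th term in Lemma~\ref{lem:smooth} is thus at most $4(2\gamma L^2Ckr^2)^j=4^{1-j}$. These terms sum to at most $4^{-K}\le d^{-4}$. Adding up the $m\le d$ steps gives
\begin{equation}
\|\Sigma_0-\Sigma_1\|_1\le9rC\gamma+1/d=o(1).
\end{equation}

On the events (E1)--(E3) we have $\gamma\kket M/s=\Lambda\kket{\sqrt{\varrho_b}}$ with $\Lambda=\gamma\|M\|_2/s\ge\gamma d$. If $T\le\gamma d/100$, then Lemma~\ref{lem:sim} replaces the algorithm by a measurement of the coherent state with error at most $1/50$ for each $b$. Removing the conditioning costs $o(1)$. The two acceptance probabilities therefore differ by at most $1/25+o(1)$.
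\end{proof}

By (i), the output state of $\varrho_b$ is at least $c\id$ and its marginal on $E$ is at least $(kc/d)\id$. The latter has the same nonzero spectrum as the marginal on $BR$. Thus $\varrho_b$ has gap $c^2/d$, and choosing $d=\lfloor c^2/\lambda\rfloor$ turns (iii) into a lower bound of $\Omega(1/(\lambda\log^4(1/\lambda)))$ queries.

The conventions of the oracle do not affect this bound. If we add an unoccupied level to $E$, then a basis state of $X\otimes R$ can serve as $\ket\bot$. If $\rho_0$ and $\rho_1$ are real, as they are in all our applications, then we can replace $\varrho_b$ by the real state $\frac12(\varrho_b\otimes\ket y\bra y+\varrho_b^T\otimes\ket{\bar y}\bra{\bar y})$, where $\ket y=(\ket0+i\ket1)/\sqrt2$ is added to $E$. This preserves (ii), and (i) with $c/2$. It preserves (iii) because the new canonical purification is the image of the old one under a fixed linear isometry.

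\section{Computation of the QIB Objective Without a Gap}\label{sec:threshold}

We can now determine the error that is attainable without a gap, first for a general objective and then for the mutual information. For a regular $F$ define
\begin{equation}
\epsilon_*(F)=\tfrac12\sup\big\{|F(\rho_0)-F(\rho_1)|:\omega(\rho_0)=\omega(\rho_1)\big\}.
\end{equation}

\begin{theorem}\label{thm:threshold}
Fix $k$, a regular objective $F$ and $\epsilon>0$, and suppose that the data are given by a canonical oracle.
\begin{enumerate}
\item[(a)] If $\epsilon>\epsilon_*(F)$, then $F$ can be estimated within error $\epsilon$ on all instances with a number of queries that depends only on $k$, $F$ and $\epsilon$.
\item[(b)] If $\epsilon<\epsilon_*(F)$, then estimating $F$ within error $\epsilon$ on instances with gap $\lambda$ requires
$$\hard$$
queries as $\lambda\to0$. This holds even if $\Phi$ is a partial trace and the data have full rank and dimension $O(1/\lambda)$.
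\end{enumerate}
In particular, $F$ can be estimated to every constant error at a cost independent of $\lambda$ if and only if it is a function of the reflected state.
\end{theorem}
\begin{proof}
For (b), choose $\rho_0,\rho_1$ with the same reflected state and $|F(\rho_0)-F(\rho_1)|>2\epsilon$. By regularity we can choose $\eta$ in Theorem~\ref{thm:hard} so that every value of $F(\varrho_0)$ is more than $2\epsilon$ from every value of $F(\varrho_1)$. An estimator then identifies $b$ with probability at least $2/3$, and (iii) applies.

For (a), we show that nearly equal reflected states can be made exactly equal by a small change. Flagged mixtures show that the set of reflected states is convex. It lies in a finite-dimensional space, so it contains a ball in its affine hull, with some radius $g>0$ and center $\omega(\xi)$. Let $\eta\in(0,1)$ and suppose that $\|\omega(\rho_0)-\omega(\rho_1)\|_1\le\eta g$. There is then an instance $\xi'$ with
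\begin{equation}
\omega(\xi')=\omega(\xi)+\frac{1-\eta}\eta\big(\omega(\rho_0)-\omega(\rho_1)\big).
\end{equation}
The instances $(1-\eta)\rho_0\oplus\eta\xi$ and $(1-\eta)\rho_1\oplus\eta\xi'$ have the same reflected state, and they are within $2\eta$ of dilations of $\rho_0$ and $\rho_1$ respectively. For a small enough $\eta$, depending only on $F$ and $\epsilon$, regularity therefore gives $|F(\rho_0)-F(\rho_1)|\le2\epsilon$.

The algorithm learns $\omega(\rho)$ within $\eta g/2$ by tomography. The values of $F$ on all instances consistent with this estimate lie in an interval of length $2\epsilon$, and the algorithm outputs its midpoint.
\end{proof}

To apply the theorem we need distinct instances with the same reflected state. Bell-diagonal states reduce this to finding probability distributions whose square roots have the same autocorrelation. Let $k=2^q$, let $\mathsf P_x$ for $x\in\mathbb F_2^{2q}$ be the Hermitian Pauli operators, and let $\ket{\phi_x}=k^{-1/2}\sum_e\mathsf P_x\ket e_B\ket e_E$. For a distribution $p$, the instance $\rho_p=\sum_xp_x\ket{\phi_x}\bra{\phi_x}$ is real and has $\tau=\id/k$.

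\begin{lemma}\label{lem:bell}
The state $\omega(\rho_p)$ is a linear function of the autocorrelation $c_p(u)=\sum_x\sqrt{p_xp_{x+u}}$. Moreover $I(R;B)$ is the Shannon entropy of $p$, and, with sums over the support of $p$,
$$Q_{\alpha,z}=\Big(\sum_xp_x^{1+(1-\alpha)/z}\Big)^z,\qquad Q_{\mathbb M}=\sum_{x,y}\frac{2p_xp_y}{p_x+p_y}.$$
\end{lemma}
\begin{proof}
Define the bicharacter $\chi$ by $\mathsf P_x\mathsf P_y\mathsf P_x=\chi(x,y)\mathsf P_y$. Then $\ket{\phi_x}\bra{\phi_x}=k^{-2}\sum_y\chi(x,y)\mathsf P_y\otimes\mathsf P_y^T$. By~\eqref{eq:gram}, $\omega(\rho_p)$ is diagonal in the Pauli basis with entries
$$k^{-2}\Big(\sum_x\chi(x,y)\sqrt{p_x}\Big)^2=k^{-2}\sum_u\chi(u,y)c_p(u).$$
Both marginals of $\rho_p$ are maximally mixed, so $I(R;B)=S(\rho_p)$.

Up to an isometry on $R$ we have $\rho_R=\mathrm{diag}(p)$ and $\rho_{BR}=JJ^\dagger/k$, where $J=\sum_x\sqrt{p_x}\,\mathsf P_x\otimes\ket x$ is an isometry on $\C^k$. For real $v$ we have $J^\dagger(\tau\otimes\rho_R)^vJ=k^{-v}\sum_xp_x^{1+v}\id$, and $v=(1-\alpha)/z$ gives the formula for $Q_{\alpha,z}$. The $(x,y)$ block of $\rho_{BR}$ has squared Hilbert--Schmidt norm $p_xp_y/k$, while $\tau\otimes\rho_R$ equals $p_x/k$ on block $x$. This gives $Q_{\mathbb M}$.
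\end{proof}

We use two families of examples.

\emph{The subset pair.} Let $N=k^2$, $1\le n\le N$ and $h=(n-1)/(N-1)$. Let $\rho_0$ be the flagged mixture of the states $\rho_p$ in which $p$ is uniform on a uniformly random set of $n$ points. Let $\rho_1$ be the flagged mixture in which $p$ is uniform on all $N$ points with probability $h$ and is a point mass otherwise. In both cases the average of $c_p(u)$ is $h$ for every $u\ne0$, and $c_p(0)=1$. Thus $\omega(\rho_0)=\omega(\rho_1)$. The respective values of the objectives are
\begin{equation}\label{eq:subset}
I(R;B):\ \log n\ \text{ and }\ h\log N,\qquad\qquad Q_{\alpha,z}:\ n^{\alpha-1}\ \text{ and }\ hN^{\alpha-1}+1-h .
\end{equation}

\emph{The Werner pair.} For $k=2$, the distributions $p=(\frac34,\frac1{12},\frac1{12},\frac1{12})$ and $p'=(0,\frac13,\frac13,\frac13)$ both have autocorrelation $2/3$ at every $u\neq0$. Thus $\omega(\rho_p)=\omega(\rho_{p'})$.

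Since $0\le I(R;B)\le2\log k$, the guess $\log k$ has error at most $\log k$. The next theorem shows that little more is possible without a gap.

\begin{theorem}\label{thm:qib}
If $k\ge2$ is a power of two, then the threshold of the compression term $I(R;B)$ satisfies
$$\log k-\tfrac12\log\log k-1<\epsilon_*<\log k-\tfrac12\log\log k .$$
For $k=2$ we also have $\epsilon_*\ge\frac16\log2$.
\end{theorem}
\begin{proof}
The last claim is~\eqref{eq:subset} with $N=4$ and $n=2$. For the general lower bound take $n=\lceil(N-1)/\log N\rceil$. Then $h\log N\le1$, and $N-1\ge3N/4$ gives $\log n\ge2\log k-\log\log k-\log(8/3)$. The bound follows because $1+\log(8/3)<2$.

For the upper bound let $f=\bbra{\id}\omega(\rho)\kket{\id}/k$. Replacing $\tau$ by $\id/k$ can only increase the relative entropy that defines $I(R;B)$. Hence
\begin{equation}
I(R;B)\le\log Q_{2,2}\big(\rho_{BR}\,\|\,(\id/k)\otimes\rho_R\big)=\log(k^2f),
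\end{equation}
where the equality is Lemma~\ref{lem:formula} below. In the other direction, test whether $BB'$ is in the state $\kket\id/\sqrt k$. The test succeeds with probability $f$ on $\rho_{BR}$ and with probability $\Tr\tau^2/k\le1/k$ on $\tau\otimes\rho_R$. Data processing gives $I(R;B)\ge f\log k-\log2$. The reflected state therefore confines $I(R;B)$ to an interval of length
\begin{equation}
2\log k+\log f-f\log k+\log2\le2\log k-\log\log k-1+\log2,
\end{equation}
where we maximized over $f>0$. The claim follows since $\log2<1$.
\end{proof}

\section{R\'enyi Objectives and Gradients}\label{sec:renyi}

The previous results show that the exact compression term needs a gap. For training it may be enough to minimize a substitute, so we now ask which substitutes are cheaper. Let the channel depend on a parameter $\theta$ through $\partial_\theta W=-iHW$, where $H$ is a known Hermitian operator with $\|H\|_\infty\le1$ that may depend on $\theta$. This covers each parameter of the ansatz $\prod_je^{-i\theta_jH_j}$ of Ref.~\cite{cw} when $\|H_j\|_\infty\le1$.

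\subsection{The sandwiched and measured informations of order two}

Both quantities can be written as expectation values of observables on $BB'$.

\begin{lemma}\label{lem:formula}
Let $\sigma$ be a positive definite state on $B$. For real $t$ define the operator $Z_t=\kket{\sigma^{-1/2+it}}\bbra{\sigma^{-1/2+it}}$ on $BB'$, and let $q(t)$ be its expectation value in the unit vector $\kket{\rho^{1/2-it}}$. Then
$$Q_{2,2}(\rho_{BR}\|\sigma\otimes\rho_R)=q(0),\qquad Q_{\mathbb M}(\rho_{BR}\|\sigma\otimes\rho_R)=\int_{-\infty}^\infty\frac{q(t)}{\cosh\pi t}\,dt .$$
\end{lemma}
\begin{proof}
Let $(\sigma_a,\ket a)$ be the eigenpairs of $\sigma$, let $(\lambda_i,\ket{e_i})$ be those of $\rho$ with $\lambda_i>0$, and put $E_{ab}=\ket a\bra b\otimes\id_E$. The entry $\bra{a,\bar e_i}\rho_{BR}\ket{b,\bar e_j}$ has squared modulus $n_{abij}=\lambda_i\lambda_j|\bra{e_i}E_{ab}\ket{e_j}|^2$. The corresponding eigenvalues of $\sigma\otimes\rho_R$ are $x=\sigma_a\lambda_i$ and $y=\sigma_b\lambda_j$. Expanding the definition of $q(t)$ gives
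\begin{equation}
q(t)=\sum_{a,b}\sigma_a^{-\frac12-it}\sigma_b^{-\frac12+it}\Tr\big(\rho^{\frac12+it}E_{ba}\rho^{\frac12-it}E_{ab}\big)=\sum_{a,b,i,j}\frac{n_{abij}}{\sqrt{xy}}\Big(\frac yx\Big)^{it}.
\end{equation}
At $t=0$ this is $Q_{2,2}$. The second claim follows from $\int(y/x)^{it}\,dt/\cosh\pi t=2\sqrt{xy}/(x+y)$.
\end{proof}

The Petz information $I_{2,1}$ proposed in Ref.~\cite{cw} lies on the boundary $z=\alpha-1$ that we have excluded. In the notation of the proof with $\sigma=\tau$, we have $Q_{2,1}=\sum n_{abij}/x$. When $\rho$ has full rank this equals $\Tr\tau^{-1}\ge k^2$. For a unitary ansatz and full-rank data, the Petz bound is thus no better than the trivial bound $I(R;B)\le2\log k$.

We use the following standard facts in our algorithms. Given a unitary that prepares a state, amplitude estimation finds the expectation of a block-encoded observable within $\epsilon$ using $O(1/\epsilon)$ calls to both~\cite{bhmt}. A purification oracle for a state $\chi$ gives a block encoding of $\chi$ with two queries~\cite{lc}. If the nonzero eigenvalues of $\chi$ are at least $\lambda$, then $O(\lambda^{-1}\log(1/\epsilon))$ queries give a block encoding of a polynomial in $\chi$ that is within $\epsilon$ of $-\log\chi/(2\log(2/\lambda))$ on the support of $\chi$~\cite{gl}. Hamiltonian simulation~\cite{lc} then applies $\chi^{-it}$ on this support with $\widetilde O((1+|t|)/\lambda)$ queries. See Ref.~\cite{limkim} for a study of this modular flow.

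\begin{theorem}\label{thm:alg}
Suppose that the data are given by a canonical oracle and that the output state satisfies $\tau\ge\mu\id$.
\begin{enumerate}
\item[(a)] Both $I_{2,2}$ and $\partial_\theta I_{2,2}$ can be estimated within error $\epsilon\le1$ using $O(\mathrm{poly}(1/\mu)/\epsilon)$ queries, for data of any dimension and spectrum.
\item[(b)] If the nonzero eigenvalues of $\rho_X$ are at least $\lambda$, then $I_{\mathbb M}$ and $\partial_\theta I_{\mathbb M}$ can be estimated within error $\epsilon\le1$ using $\widetilde O(\mathrm{poly}(1/\mu)/(\lambda\epsilon))$ queries.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:formula} with $\sigma=\tau$, and put $\hat H=H\otimes\id-\id\otimes\bar H$. Since $\partial_\theta\kket{\rho^{1/2-it}}=-i\hat H\kket{\rho^{1/2-it}}$, the numbers $q(t)$ and $\partial_\theta q(t)$ are the expectations in $\kket{\rho^{1/2-it}}$ of
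\begin{equation}\label{eq:obs}
Z_t\qquad\text{and}\qquad\partial_\theta Z_t+i[\hat H,Z_t].
\end{equation}
These observables depend on the data only through $\tau$ and $\partial_\theta\tau$. Note that $k\le1/\mu$ and $\|\partial_\theta\tau\|_1\le2$. On Hermitian matrices with spectrum in $[\mu/2,2]$, the map $\tau\mapsto\tau^{-1/2+it}$ and its first two derivatives are bounded by $\mathrm{poly}(1/\mu)(1+|t|)^2$, as one sees by writing the derivatives as divided differences. The observables~\eqref{eq:obs} therefore have norms, and Lipschitz constants in $(\tau,\partial_\theta\tau)$, of the same form.

The real and imaginary parts of the entries of $\tau$ and $\partial_\theta\tau$ are expectations of known observables of norm at most $2$. We first estimate all of them within $\epsilon/\mathrm{poly}(1/\mu)$ and substitute the estimates into~\eqref{eq:obs}. For (a), amplitude estimation on $\kket{\sqrt\rho}$ now gives $Q_{2,2}$ and $\partial_\theta Q_{2,2}$ within $\epsilon/\mathrm{poly}(1/\mu)$. This suffices for the logarithm and its derivative because $Q_{2,2}\ge1$.

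For (b), the weight $1/\cosh\pi t$ is a probability density with exponential tails. The substitution error is therefore integrable, and we can truncate the integral at $|t|=O(\log(2/(\mu\epsilon)))$. Prepare a superposition over a fine grid of values of $t$ with these probabilities, and apply $\rho^{-it}$ to $\kket{\sqrt\rho}$ controlled on $t$. Only the gates between the queries depend on $t$, so this takes $\widetilde O(1/\lambda)$ queries however fine the grid is. Amplitude estimation of the observables~\eqref{eq:obs}, controlled on $t$, gives $Q_{\mathbb M}$ and $\partial_\theta Q_{\mathbb M}$. We conclude as before using $Q_{\mathbb M}\ge1$.
\end{proof}

If also $\rho_{BY}\ge\mu\id$ and a purification of $\rho_{XY}$ is available, then estimating the entries of $\rho_{BY}$ and $\partial_\theta\rho_{BY}$ handles the relevance term at the cost in (a). The upper bound $\beta I_{2,2}-(1-\beta)I(B;Y)$ on the QIB objective can then be evaluated and differentiated with no assumption on the spectrum of the data.

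\subsection{Uniqueness of the sandwiched information}

To rule out the other R\'enyi informations we need their continuity, which is proven in Appendix~\ref{app:cont}.

\begin{lemma}\label{lem:cont}
For admissible $(\alpha,z)$ and $C\ge1$, the function $Q_{\alpha,z}(\chi\|\sigma)$ is uniformly continuous in trace norm on pairs of states with $\chi\le C\sigma$. For fixed $k$ and $\mu>0$, the objectives $Q_{\alpha,z}$ and $Q_{\mathbb M}$ are uniformly continuous on instances with $\tau\ge\mu\id$. The moduli of continuity do not depend on the dimension.
\end{lemma}

\begin{theorem}\label{thm:unique}
Let $k=2$ and let $F$ be $I_{\mathbb M}$, or $I_{\alpha,z}$ for an admissible $(\alpha,z)\ne(2,2)$. There is $\epsilon_F>0$ such that estimating $F$ within error $\epsilon_F$, on instances with gap $\lambda$ and $\tau\ge\id/4$, requires $\Omega(1/(\lambda\log^4(1/\lambda)))$ queries to a canonical oracle.
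\end{theorem}
\begin{proof}
By Theorem~\ref{thm:hard} and Lemma~\ref{lem:cont}, it suffices to find two instances with $\tau=\id/2$, the same reflected state, and different positive values of $Q_{\alpha,z}$ or $Q_{\mathbb M}$.

If $\alpha\ne2$, take the subset pair with $n=2$. With $x=2^{\alpha-1}$, the two values in~\eqref{eq:subset} are $x$ and $(x^2+2)/3$. They differ by $(x-1)(x-2)/3\ne0$.

If $\alpha=2$, take the Werner pair. By Lemma~\ref{lem:bell}, $\log Q_{2,z}$ is the classical R\'enyi entropy of order $1-1/z$. For $p'$ it equals $\log3$ at every order. For $p$ it is strictly decreasing in the order and equals $\log3$ at order $1/2$. The two values thus agree only when $z=2$. Finally, the same pair gives $Q_{\mathbb M}=12/5$ and $Q_{\mathbb M}=3$.
\end{proof}

The same construction shows that Theorem~\ref{thm:alg}(a) depends on the purification being canonical.

\begin{corollary}\label{cor:arbitrary}
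Suppose that the oracle may prepare an arbitrary purification of the data. For $k=2$, $\tau\ge\id/4$ and gap $\lambda$, estimating $I_{2,2}$ within error $1/4$ then requires $\Omega(1/(\lambda\log^4(1/\lambda)))$ queries.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:hard} to the Werner pair and exchange the roles of $E$ and $R$. That is, regard $BR$ as the data and $E$ as the purifying register, and let the channel discard $R$. The gap is again $\Omega(1/d)$. The objective becomes $\log Q_{2,2}(\rho\|\tau\otimes\rho_E)$. This is unchanged by dilations, and Lemma~\ref{lem:cont} applies because $\rho\le2\id\otimes\rho_E\le8\tau\otimes\rho_E$. Its value on a Bell-diagonal state is $\log(4\sum_xp_x^2)$, which is $\log(7/3)$ for $p$ and $\log(4/3)$ for $p'$. The difference $\log(7/4)$ exceeds $1/2$.
\end{proof}

\subsection{Optimality for gradients}

Training needs only derivatives, so one might hope to avoid the lower bounds by never evaluating the objective. The following theorem shows that derivatives are just as costly in the worst case.

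\begin{theorem}\label{thm:grad}
Let $k=2$ and let $F$ be $I(R;B)$ or $I_{\mathbb M}$. Consider instances with gap $\lambda$ and $\tau\ge\id/4$, given by a canonical oracle. For every sufficiently small constant $\epsilon$, the worst-case query complexities of estimating $F$ and of estimating $\partial_\theta F$ within error $\epsilon$ are both $\widetilde\Theta(1/\lambda)$.
\end{theorem}
\begin{proof}
The upper bounds for $I_{\mathbb M}$ are Theorem~\ref{thm:alg}(b). For the mutual information, write $I(R;B)=S(\rho)+S(\tau)-S(\rho_E)$. All three states have nonzero eigenvalues at least $\lambda$. The first entropy is independent of $\theta$, and the others have derivatives $i\Tr([H,\rho]\log\rho_A)$ for $A=B,E$. The block encoding of the logarithm and amplitude estimation give each of these numbers with $\widetilde O(1/\lambda)$ queries, as in Ref.~\cite{gl}.

The lower bounds for the values are Theorems~\ref{thm:threshold}, \ref{thm:qib} and~\ref{thm:unique}. For the derivatives, put a hard instance $\varrho_b$ on registers $B_1E_1$, with $\eta\le1/4$. Take $\rho_X=(\id_B/2)\otimes\varrho_b$ and $W=\exp(-i\theta\,\mathrm{SWAP}_{BB_1})$, and discard $E=B_1E_1$. For every $\theta$ the resulting instance is at least $(c/2d)\id$, so its gap is $\Omega(1/d)$. Its output state is $\cos^2\theta\,\id/2+\sin^2\theta\Tr_{E_1}\varrho_b\ge\id/4$.

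At $\theta=0$ we have $F=\log4$, and at $\theta=\pi/2$ the instance is a dilation of $\varrho_b$. Hence
\begin{equation}
F(\varrho_b)=\log4+\int_0^{\pi/2}\partial_\theta F\,d\theta .
\end{equation}
The formula above for the entropies, and~\eqref{eq:obs} for $I_{\mathbb M}$, show that $|\partial_\theta F|=O(\log d)$. Run a derivative estimator at $O(\log^2d)$ uniformly random angles, taking the median of $O(\log\log d)$ runs at each. Averaging gives $F(\varrho_b)$ within $2\epsilon$ with probability at least $2/3$. The derivative estimator must therefore make $\widetilde\Omega(d)=\widetilde\Omega(1/\lambda)$ queries.
\end{proof}

\section{Conclusion}\label{sec:conc}

For a bottleneck of fixed dimension and a regular objective, the reflected state determines exactly what error a canonical oracle permits at a cost independent of the gap. The gap assumption of Ref.~\cite{cw} consequently cannot be removed for the QIB objective or its gradient. At small constant error, with a well-conditioned one-qubit output, the optimal dependence is $1/\lambda$ up to logarithms. The assumption can be removed by passing to the sandwiched information of order two, and this is the only admissible $\alpha$--$z$ information that allows it for a one-qubit bottleneck.

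The results also apply outside machine learning. The reflected entropy of a qubit with the rest of a system is $S(\omega)$, which is easy to estimate from a canonical purification. The mutual information $I(B;E)=2S(\tau)-I(R;B)$ needs a number of queries nearly linear in the dimension at small constant error. The same is therefore true of their difference, the Markov gap~\cite{hps}.

Several questions remain. Our lower bounds are for constant error, and we have not optimized the logarithms or the dependence on $k$ and $\mu$. Theorem~\ref{thm:threshold}(a) bounds queries and says nothing about classical computation, and we have matched Theorem~\ref{thm:threshold}(b) by an algorithm only for particular objectives. The exact threshold for the mutual information is unknown even for one qubit. Finally, our lower bounds concern the evaluation of objectives and their derivatives. It would be useful to know for which data a channel trained on the sandwiched bound is also nearly optimal for the QIB objective itself.

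\appendix

\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

The idea is to answer a query by moving one particle into or out of the coherent state. Let $\mathcal F=\bigoplus_j\mathrm{Sym}^j(\mathcal H)$. Let $J:\mathcal H\otimes\mathcal F\to\mathcal F$ project $\mathcal H\otimes\mathrm{Sym}^j(\mathcal H)$ orthogonally onto $\mathrm{Sym}^{j+1}(\mathcal H)$ for each $j$. This is a partial isometry, so
\begin{equation}
\mathcal S=\begin{pmatrix}\id-JJ^\dagger&J\\ J^\dagger&\id-J^\dagger J\end{pmatrix}
\end{equation}
is a Hermitian unitary on $(\C\ket\bot\oplus\mathcal H)\otimes\mathcal F$. It depends on neither $\psi$ nor $\Lambda$.

Write $v=\ket{\coh(\Lambda\psi)}=\sum_jc_j\psi^{\otimes j}$, where the $c_j^2$ are Poisson probabilities of mean $\Lambda^2$. Put $v^+=\sum_jc_j\psi^{\otimes(j+1)}$. Since $c_{j-1}=c_j\sqrt j/\Lambda$, with $c_{-1}=0$,
\begin{equation}
\|v^+-v\|^2=\sum_jc_j^2\Big(\frac{\sqrt j}\Lambda-1\Big)^2\le\sum_jc_j^2\Big(\frac j{\Lambda^2}-1\Big)^2=\frac1{\Lambda^2}.
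\end{equation}
The unitary $\mathcal S$ exchanges $\psi\otimes v$ and $\ket\bot\otimes v^+$. It thus differs from $O_\psi\otimes\id$ by at most $1/\Lambda$ on each of $\psi\otimes v$ and $\ket\bot\otimes v$. For a unit vector $\varphi\in\mathcal H$ orthogonal to $\psi$,
\begin{equation}
\|(\mathcal S-\id)(\varphi\otimes v)\|^2=2\|J(\varphi\otimes v)\|^2=2\sum_j\frac{c_j^2}{j+1}\le\frac2{\Lambda^2}.
\end{equation}
By the Cauchy--Schwarz inequality, the map $\xi\mapsto(\mathcal S-O_\psi\otimes\id)(\xi\otimes v)$ has operator norm at most $2/\Lambda$. This bound persists when a workspace or a control is added, and $O_\psi^\dagger=O_\psi$.

Now replace every query by $\mathcal S$, reusing the same register $\mathcal F$. In the ideal run that register remains in the state $v$. A telescoping sum therefore bounds the distance between the final state vectors by $2T/\Lambda$, and this also bounds the difference of the acceptance probabilities. \qed

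\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

We represent the coherent states by square roots of Gaussian densities. Let $\kappa=2\gamma/\sqrt{1+4\gamma^2}$. Let $g$ be the standard Gaussian density on $\mathbb R^n$, and let $g_\kappa(x,y)$ be the joint density of two standard Gaussian vectors with cross-covariance $\kappa\id$. The functions $e_y(x)=\sqrt{g_\kappa(x,y)/g(y)}$ satisfy
\begin{equation}
\langle e_y,e_{y'}\rangle=\exp\Big(-\frac{\kappa^2\|y-y'\|^2}{8(1-\kappa^2)}\Big)=\exp\Big(-\frac{\gamma^2\|y-y'\|^2}2\Big).
\end{equation}
These are also the inner products of the states $\ket{\coh(\gamma(u_0+y))}$. The two families are thus related by an isometry, and we may compute trace norms using the $e_y$.

Let $\mathcal K$ be the integral operator on $L^2(\mathbb R^n)$ with kernel $\sqrt{g_\kappa(x,y)}$. This kernel has the form $h(x)h(y)e^{c\langle x,y\rangle}$ with $c>0$, so $\mathcal K$ is positive. Also $\Tr\mathcal K^2=\iint g_\kappa=1$. For a bounded real function $f$, viewed as a multiplication operator,
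\begin{equation}
\int f(y)g(y)\ket{e_y}\bra{e_y}\,dy=\mathcal Kf\mathcal K .
\end{equation}
H\"older's inequality with exponents $4,2,4$ and $\|\mathcal K^{1/2}\|_4=1$ give
\begin{equation}\label{eq:holder}
\Big\|\int f(y)g(y)\ket{e_y}\bra{e_y}\,dy\Big\|_1^2\le\|\mathcal K^{1/2}f\mathcal K^{1/2}\|_2^2=\iint f(x)f(y)g_\kappa(x,y)\,dx\,dy .
\end{equation}
The first and last expressions are continuous in the norm of $L^2(g)$, so the inequality between them extends to all real $f\in L^2(g)$.

Take $f(y)=\int e^{\langle y,u\rangle-\|u\|^2/2}d\zeta(u)$. Then $f(y)g(y)=\int g(y-u)d\zeta(u)$, so the operator on the left of~\eqref{eq:holder} represents $\int\Theta\,d\zeta$. The Gaussian moment generating function evaluates the right side as
\begin{equation}
\iint e^{\kappa\langle u,u'\rangle}d\zeta(u)\,d\zeta(u')=\sum_{j\ge0}\frac{\kappa^j}{j!}\Big\|\int u^{\otimes j}d\zeta\Big\|^2 .
\end{equation}
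The lemma follows from $\kappa\le2\gamma$. \qed

\section{Proof of Lemma~\ref{lem:cont}}\label{app:cont}

We use the following inequality~\cite{ando}: for positive operators $A,A'$ and $0<v\le1$,
\begin{equation}\label{eq:ando}
\|A^v-A'^v\|_{1/v}\le\|A-A'\|_1^v .
\end{equation}
This controls positive powers, and we reach negative powers by analytic continuation.

Put $p=1/(2z)\le1$ and $w_0=(1-\alpha)p$. Admissibility implies $-1/2<w_0<p$. The matrix function $N(w)=\chi^{p-w}\sigma^w$ is entire, and $Q_{\alpha,z}(\chi\|\sigma)=\|N(w_0)\|_{2z}^{2z}$. For $0\le\mathrm{Re}\,w\le p$, H\"older's inequality gives $\|N(w)\|_{2z}\le1$. For $\mathrm{Re}\,w=-x\in[-1/2,0)$, operator monotonicity gives $\chi^{2x}\le C^{2x}\sigma^{2x}$, and so
\begin{equation}
\|N(w)\|_{2z}\le\|\chi^p\|_{2z}\|\chi^x\sigma^{-x}\|_\infty\le\sqrt C .
\end{equation}
If $N'$ is formed from a second pair $(\chi',\sigma')$, then~\eqref{eq:ando} and H\"older's inequality give, for real $w\in(0,p)$,
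\begin{equation}\label{eq:segment}
\|N(w)-N'(w)\|_{2z}\le\|\chi-\chi'\|_1^{p-w}+\|\sigma-\sigma'\|_1^w .
\end{equation}

Suppose that uniform continuity fails. There are then two sequences of pairs, in arbitrary dimensions, whose trace distances tend to zero while $\|N_n(w_0)-N_n'(w_0)\|_{2z}$ stays bounded away from zero. Choose linear functionals $\ell_n$ of norm one that attain these norms. The scalar analytic functions $\ell_n(N_n(w)-N_n'(w))$ are uniformly bounded on the strip $-1/2<\mathrm{Re}\,w<p$. By~\eqref{eq:segment} they tend to zero on $(0,p)$. Vitali's theorem implies that they tend to zero at $w_0$, a contradiction.

Now consider instances with $\tau\ge\mu\id$. The case $v=1/2$ of~\eqref{eq:ando} shows that nearby instances have nearby canonical purifications, and hence nearby $\rho_{BR}$ and $\tau\otimes\rho_R$. Also $\rho_{BR}\le k\id\otimes\rho_R\le(k/\mu)\tau\otimes\rho_R$. This proves the claim for $Q_{\alpha,z}$.

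For $Q_{\mathbb M}$, the function $x\mapsto x^{1-2it}$ has Lipschitz constant $|1-2it|$ on $[0,\infty)$. A Lipschitz function of Hermitian matrices has the same Lipschitz constant in the Hilbert--Schmidt norm, so
\begin{equation}
\|\rho^{1/2-it}-\rho'^{1/2-it}\|_2\le|1-2it|\,\|\rho-\rho'\|_1^{1/2}.
\end{equation}
Together with the bounds on $Z_t$ in the proof of Theorem~\ref{thm:alg}, this shows that $q(t)$ changes by at most $\mathrm{poly}(1/\mu)(1+|t|)^3\|\rho-\rho'\|_1^{1/2}$. Integrating against $1/\cosh\pi t$ completes the proof. \qed

\end{document}
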